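# On the speed of randomly ordered iterated projections under generalized convexity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlier and Dupuis compute projections onto $b$-convex functions by running Dykstra's algorithm over the $N^2$ incentive-compatibility constraints attached to $N$ nodes in $\mathbb R^d$. We ask how the number of sweeps depends on $N$ when the constraints are drawn independently at random. Under the hypotheses of their convergence theorem, any prescribed accuracy is reached in a number of sweeps which stays bounded as $N\to\infty$. On regular grids of step $h$, under a Lipschitz condition on $b$ and for bounded data and discrete solutions, the expected duality gap after $t$ sweeps is $O(1/t+(Nt)^{-1/(d+3)}+h)$. For explicit data, the middle term is the exact order when $N^{1/(d+2)}\le t\le cN^{3/d}$, and no cyclic order improves the bound. We prove no upper bound for cyclic orders. Redundant constraints turn out to be useful: for the $H^1$ projection of a smooth non-$b$-convex function in dimension one, halving the error takes $O(N^2)$ elementary projections with them and at least $cN^5$ without them.

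**Keywords:** $b$-convexity constraint, principal-agent problem, Dykstra's algorithm, mesh independence, quadratic penalization.

**Mathematics subject classification:** 49M25, 65K15, 90C25.

## 1 Introduction

In multidimensional screening, incentive compatibility forces the agents' utility to be convex [19] or, for a general valuation $b$, to be $b$-convex. Figalli, Kim and McCann [9] found when such functions form a convex set. Building on this and on the discretization of Ekeland and Moreno-Bromberg [8], Carlier and Dupuis [2] wrote the constraint on $N$ nodes as

$$u_i-u_j\ge \Gamma_b(x_i,x_j,q_j),\qquad 1\le i,j\le N,$$

and projected onto these $N^2$ convex sets by Dykstra's algorithm. They prove that the discretization converges, and the iterations converge on each fixed mesh by [1]. The interplay between the two limits is left open. One may fear that, as for Gauss–Seidel iterations, each refinement of the mesh calls for more sweeps. One may also wish to discard constraints, as is suggested in [2, Remark 7.2] and done for ordinary convexity in [16], [20].

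Known rates do not settle the matter. Linear convergence holds for polyhedra [6], and rates for other sets are given in [21] and, for random order, in [17]. Their constants reflect the geometry of the whole family of sets and, as far as we know, have not been estimated in terms of $N$ for the constraints above. The explicit bound of Nesterov [18] and Lu and Xiao [14] involves the norm of an exact Lagrange multiplier. We shall see that it can be void during the first $cN^{2/d}$ sweeps.

We show that in random order the algorithm is mesh independent. In the setting of [2], $t$ sweeps divide the mean squared error by at least $1+t$, up to a remainder which vanishes as $N\to\infty$. On regular grids and for bounded solutions, this remainder is at most of order

$$\rho(t):=(Nt)^{-1/(d+3)}\tag{1.1}$$

until it reaches the meshsize, and this order is attained.

Here is an informal explanation of the exponent. Running $t$ sweeps is comparable to penalizing the mean squared violation of the constraints with weight $Nt$. Shifting the slopes $q_j$ of a strongly convex function by $r$ may gain an energy of order $r$. It only violates constraints between nodes at distance $O(r)$, and by $O(r^2)$. Balancing $r$ against $Nt\,r^{d+4}$ gives (1.1).

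The main work is to show that no other violation is more profitable, without any smoothness of the solution. To this end we prove that data with bounded slopes and mean squared violation $V\le 1$ lie within $O(V^{1/(d+4)}+h)$, in $L^1$, of admissible data. The closest earlier estimate we know, due to Mérigot and Oudet [15], starts from a uniform bound on the violations.

Several tools are borrowed. The dual reading of Dykstra's algorithm is from [10], and the Lyapunov function is that of [18], [14]. Repairing incentives through an assignment problem is familiar in mechanism design [12], [5]. We spread the assignment over blocks as in [3], and the fact that this costs only the square of the block size is the mechanism behind the sharp rates for regularized transport in [4], [7]. Recovering slopes from a duality gap is in the spirit of [13]. For linear systems, the observation that redundancy can accelerate relaxation goes back at least to [11].

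Section 2 fixes the framework, and section 3 compares the algorithm with a penalized problem. Mesh independence is proved in section 4, the rate (1.1) in section 5, and its sharpness in section 6. Section 7 examines what happens when only local constraints are kept.

## 2 The projection problem

### 2.1 Assumptions on $b$

Let $X,Y\subset\mathbb R^d$ be open, with $X$ bounded and convex. We assume throughout:

**(A1)** $b\in C^1(\overline X\times\overline Y)$, and for some $\Lambda\ge0$ all the functions $b(\cdot,y)+\frac\Lambda2|\cdot|^2$ are convex.

**(A2)** $\partial_xb(x,\cdot)$ is a bijection from $\overline Y$ onto a closed convex set $Q_x$, with inverse $y_b(x,\cdot)$.

**(A3)** $\Gamma_b(x',x,q):=b(x',y_b(x,q))-b(x,y_b(x,q))$ is convex in $q\in Q_x$.

**(A4)** For some $L$, the function $\Gamma_b(x',x,\cdot)$ is $L|x'-x|$-Lipschitz, and $|\partial_xb(x',y)|\le L(1+|\partial_xb(x,y)|)$, for all $x,x',y$.

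The first three conditions come from [2]. The fourth follows from compactness when $Y$ is bounded and $b$ is $C^2$ with $\partial^2_{xy}b$ invertible on $\overline X\times\overline Y$, as in [9]. By definition of $\Gamma_b$,

$$\Gamma_b(x',x,\nabla\ell(x))=\ell(x')-\ell(x)\quad\text{whenever }\ell=b(\cdot,y)+\text{constant}.\tag{2.1}$$

The convergence theorem of [2] concerns the following class.

**(B)** $Y=\mathbb R^d$ and $b(x,y)=x\cdot y+f(x)g(y)$, where $f\in C^1(\overline X)$ and $g\in C^1(\mathbb R^d)$ are convex, $g$ is nonnegative and Lipschitz, and $\kappa:=\inf\nabla f(x)\cdot\nabla g(y)>-1$.

By [2, section 4.1], **(B)** implies **(A1)**–**(A3)** with $\Lambda=0$, $Q_x=\mathbb R^d$ and

$$\Gamma_b(x',x,q)=(x'-x)\cdot q+D_f(x',x)\,g_b(x,q).\tag{2.2}$$

Here $D_f(x',x)=f(x')-f(x)-\nabla f(x)\cdot(x'-x)$, and the continuous function $g_b(x,q)\ge0$ is the root of $\lambda\mapsto\lambda-g(q-\lambda\nabla f(x))$. This map has derivative at least $1+\kappa$, so $g_b$ is uniformly Lipschitz in $q$. Since $\partial_xb(x',y_b(x,q))=q+g_b(x,q)(\nabla f(x')-\nabla f(x))$, **(A4)** holds too.

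### 2.2 The algorithm

Take nodes $x_1,\dots,x_N\in X$ and weights $\alpha_i,\beta_i$ in a fixed compact subset of $(0,\infty)$. For $z=(u,q)\in\mathbb R^N\times\mathbb R^{dN}$ set

$$\|z\|^2:=\frac1N\sum_i(\alpha_i|q_i|^2+\beta_iu_i^2),\quad \|z\|_1:=\frac1N\sum_i(|q_i|+|u_i|),\quad \|z\|_\infty:=\max_i(|q_i|+|u_i|).$$

Scalar products, distances and projections refer to $\|\cdot\|$. For each of the $N^2$ pairs $e=(i,j)$, let

$$\gamma_{ij}(z):=u_j+\Gamma_b(x_i,x_j,q_j)-u_i,\qquad C_e:=\{z:\ q_j\in Q_{x_j},\ \gamma_{ij}(z)\le0\},$$

and let $P_e$ be the projection onto $C_e$. Given $z^0$, we look for the minimizer $z^*$ of $J(z):=\frac12\|z-z^0\|^2$ over $K:=\bigcap_eC_e$. We write $J^*:=J(z^*)$.

Given a sequence of pairs $e_1,e_2,\dots$, the algorithm starts from $z^0$ and corrections $\theta^0_e=0$. At step $m$, with $e=e_m$, it computes

$$z^{m}=P_e(z^{m-1}+\theta_e^{m-1}),\qquad \theta_e^{m}=\theta^{m-1}_e+z^{m-1}-z^{m},\tag{2.3}$$

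and leaves the other corrections unchanged. In [2] the sequence is cyclic. By *random order* we mean that the $e_m$ are independent and uniformly distributed. A *sweep* consists of $N^2$ steps, and $z^{[t]},\theta^{[t]}$ denote the state after $t\in\mathbb N$ sweeps.

For a family $\theta=(\theta_e)$, put $z(\theta):=z^0-\sum_e\theta_e$, so that $z^m=z(\theta^m)$, and $|\theta|^2:=\sum_e\|\theta_e\|^2$. The *duality gap* is

$$F(\theta):=\frac12\|z(\theta)-z^*\|^2+\sum_e\sigma_e(\theta_e),\qquad \sigma_e(\xi):=\sup_{w\in C_e}\langle\xi,w-z^*\rangle\ge0 .$$

Indeed, $J^*-F(\theta)$ is the value at $\theta$ of the Lagrangian dual problem. We set $F_t:=F(\theta^{[t]})$ and note that $F_0=J^*$ and $\frac12\|z^{[t]}-z^*\|^2\le F_t$.

The letters $c,C$ denote positive constants independent of the mesh and of the number of steps.

## 3 Comparison with a penalized problem

Let $\Pi(w):=\sum_e\operatorname{dist}(w,C_e)^2$. The error made by penalizing the constraints with weight $s>0$ is

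$$\omega(s):=J^*-\min_w\Big\{J(w)+\frac s2\Pi(w)\Big\}.$$

It is nonnegative and nonincreasing.

**Lemma 3.1.** *For all $w$ and $\theta$,*

$$J^*-J(w)+\frac12\|w-z(\theta)\|^2\le F(\theta)+\sum_e\|\theta_e\|\operatorname{dist}(w,C_e).\tag{3.1}$$

*Moreover,*

$$\omega(s)=\min_\theta\Big\{F(\theta)+\frac{|\theta|^2}{2s}\Big\}.\tag{3.2}$$

*Proof.* Expanding the squares, the left-hand side of (3.1) equals $\frac12\|z(\theta)-z^*\|^2+\sum_e\langle\theta_e,w-z^*\rangle$. We have

$$\langle\theta_e,w-z^*\rangle\le\sigma_e(\theta_e)+\|\theta_e\|\,\|w-P_ew\|,$$

with equality if $\theta_e$ is a nonnegative multiple of $w-P_ew$. This gives (3.1) and, by Young's inequality, the inequality $\le$ in (3.2).

Now let $w$ minimize $J+\frac s2\Pi$ and let $\mu_e:=s(w-P_ew)$. Optimality reads $w=z(\mu)$, and (3.1) is an equality for this choice. Hence $J^*-J(w)=F(\mu)+s\Pi(w)$. Since $|\mu|^2=s^2\Pi(w)$, the family $\mu$ achieves equality in (3.2). □

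By Moreau's decomposition, step (2.3) minimizes $F$ with respect to $\theta_e$, and $F$ is $1$-strongly convex in this variable. So if a step on $e$ turns $\theta$ into $\theta^+$, then for every $\xi$,

$$F(\theta^+)+\tfrac12\|\theta_e^+-\xi\|^2\le F(\theta)+\tfrac12\|\theta_e-\xi\|^2+\langle z(\theta)-z^*,\theta_e-\xi\rangle+\sigma_e(\xi)-\sigma_e(\theta_e),\tag{3.3}$$

the right-hand side being the value of $F$ when $\theta_e$ is replaced by $\xi$. In particular,

$$\tfrac12\|\theta_e^+-\theta_e\|^2\le F(\theta)-F(\theta^+).\tag{3.4}$$

The next proof is that of [14, Theorem 1], with the exact multiplier replaced by the penalized one.

**Proposition 3.2.** *In random order, for every $t\ge1$,*

$$\mathbb EF_t\le\frac{J^*}{1+t}+\omega(t),\qquad \mathbb E|\theta^{[t]}|^2\le8\big(J^*+t\,\omega(t)\big).\tag{3.5}$$

*Proof.* Fix $\mu$ with $F(\mu)<\infty$ and let $\Phi_\mu(\theta):=F(\theta)+\frac12|\theta-\mu|^2$. Averaging (3.3), with $\xi=\mu_e$, over $e$ gives

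$$\mathbb E\big[\Phi_\mu(\theta^{m+1})\mid\theta^m\big]\le\Phi_\mu(\theta^m)+\frac1{N^2}\Big[\langle z^m-z^*,z(\mu)-z^m\rangle+\sum_e\big(\sigma_e(\mu_e)-\sigma_e(\theta_e^m)\big)\Big].\tag{3.6}$$

By convexity of the squared norm, the last bracket is at most $F(\mu)-F(\theta^m)$. Choose $\mu$ optimal in (3.2) for $s=t$, sum over $m<tN^2$, and use that $F(\theta^m)$ is nonincreasing:

$$(1+t)\,\mathbb EF_t+\tfrac12\mathbb E|\theta^{[t]}-\mu|^2\le J^*+\tfrac12|\mu|^2+tF(\mu)=J^*+t\,\omega(t).$$

Both claims follow, since $|\mu|^2\le2t\,\omega(t)$. □

It remains to estimate $\omega$. When $q_j\in Q_{x_j}$ for all $j$, we define the mean squared violation of $w=(u,q)$ by

$$V(w):=\frac1{N^2}\sum_{i,j}\gamma_{ij}(w)_+^2 .$$

**Lemma 3.3.** *Given any $w=(u,q)$, let $w'=(u,q')$, where $q_j'$ is the projection of $q_j$ onto $Q_{x_j}$. Then $V(w')+\|w-w'\|_1^2\le C\,\Pi(w)/N$.*

*Proof.* Let $(\hat u,\hat q)=P_{(i,j)}w$. Since $\hat q_j\in Q_{x_j}$, both $|q_j'-\hat q_j|$ and $|q_j'-q_j|$ are at most $|q_j-\hat q_j|$. By **(A4)**,

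$$\gamma_{ij}(w')_+^2+|q_j-q'_j|^2\le CN\operatorname{dist}(w,C_{(i,j)})^2.$$

Average over $(i,j)$ and use the Cauchy–Schwarz inequality. □

The factor $1/N$ in this lemma is the source of mesh independence.

## 4 Mesh independence

We place ourselves under the hypotheses of [2, Theorem 6.5]:

**(H)** $b$ satisfies **(B)**. The vector $z^0$ and the weights are the nodal values of fixed functions $u_0,q_0,\alpha,\beta$, continuous on $\overline X$, with $\alpha,\beta>0$. The empirical measures of the nodes converge weakly, as $N\to\infty$, to the normalized Lebesgue measure $\mathcal L$ on $X$.

Call $(u,q)$ *admissible* if $u\in C(X)\cap H^1(X)$, $q\in L^2$, and $u(x')-u(x)\ge\Gamma_b(x',x,q(x))$ on $X^2$. The continuous problem is to minimize

$$\mathcal J(u,q):=\frac12\int_X\big(\alpha|q-q_0|^2+\beta|u-u_0|^2\big)\,d\mathcal L$$

over admissible pairs. By [2, Theorem 3.1 and Lemma 6.1], the minimum $\mathcal J^*$ is attained, and it equals the infimum over admissible pairs with $u$ Lipschitz.

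**Theorem 4.1.** *Assume **(H)**. Then $J^*\to\mathcal J^*$, and there are numbers $\varepsilon_N\to0$ such that, in random order and for all $t\ge1$,*

$$\mathbb E\|z^{[t]}-z^*\|^2\le\frac{\|z^0-z^*\|^2}{1+t}+\varepsilon_N .$$

*Proof.* By Proposition 3.2 we may take $\varepsilon_N=2\omega(1)$.

Let $(v,p)$ be admissible with $v$ Lipschitz. Then $v$ is convex and $p$ is a selection of $\partial v$, so $p$ is bounded and continuous almost everywhere. The nodal values of $(v,p)$ belong to $K$, and their energy tends to $\mathcal J(v,p)$. Hence $\limsup J^*\le\mathcal J^*$.

Let $w^N=(u,q)$ minimize $J+\frac12\Pi$. Since $0\le\omega(1)\le J^*-J(w^N)$, it suffices to prove $\liminf J(w^N)\ge\mathcal J^*$.

Both $J(w^N)$ and $\Pi(w^N)$ are bounded, so $V(w^N)\to0$ by Lemma 3.3. The measures $\frac1N\sum_i\delta_{(x_i,u_i,q_i)}$ have bounded second moments. Along a subsequence realizing the liminf, they converge narrowly to some $\nu$ with first marginal $\mathcal L$. Since $\Gamma_b$ is continuous and $V(w^N)\to0$,

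$$u+\Gamma_b(x',x,q)\le u'\quad\text{for all }(x,u,q),\,(x',u',q')\in\operatorname{supp}\nu .$$

Define the convex function $v:=\sup\{u+\Gamma_b(\cdot,x,q):(x,u,q)\in\operatorname{supp}\nu\}$. For $(x,u,q)\in\operatorname{supp}\nu$ we have $v(x)=u$ and $q\in\partial v(x)$. Thus $v$ is finite almost everywhere, hence on all of $X$, and $\nu=(\mathrm{id},v,\nabla v)_\#\mathcal L$. Lower semicontinuity gives $v\in H^1(X)$ and $\mathcal J(v,\nabla v)\le\liminf J(w^N)$.

Finally, $(v,\nabla v)$ satisfies the constraint for all $x'$ and almost every $x$. At the remaining points $x$, replace $\nabla v(x)$ by a limit of gradients taken at points where the constraint holds. The resulting pair is admissible, so $\mathcal J(v,\nabla v)\ge\mathcal J^*$. □

## 5 Rate of convergence

In sections 5 and 6 the nodes are the points of $X\cap h\mathbb Z^d$, with $h$ small, so that $ch^{-d}\le N\le Ch^{-d}$. Since $X$ is bounded and convex, two counting facts hold for $h\le r\le1$. A ball centered at a node, with radius comparable to $r$, contains between $cNr^d$ and $CNr^d$ nodes. At most $CNr$ nodes lie within $2r$ of $\partial X$.

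### 5.1 Almost $b$-convex data

**Proposition 5.1.** *Let $w=(u,q)$ with $q_j\in Q_{x_j}$ for all $j$. Let $M\ge1$ and $T^2:=\frac1N\sum_j(|q_j|-M)_+^2$. For every positive multiple $r\le\frac12$ of $h$, there is $\tilde z\in K$ such that*

$$\|w-\tilde z\|_1\le C\Big(Mr+\sqrt r\,T+r^{-1-d/2}\sqrt{V(w)}\Big),$$

*where $C$ only depends on $X$, $\Lambda$ and $L$.*

*Proof.* Write $\gamma_{ij}=\gamma_{ij}(w)$, $V=V(w)$ and $\eta:=Mr+\sqrt r\,T$.

*Step 1: an assignment problem.* Consider

$$\mathcal E:=\min\Big\{\sum_j(\phi_j+\psi_j)+r\sum_i|\phi_i|\ :\ \phi_i+\psi_j\ge\gamma_{ij}\ \text{ for all }i,j\Big\}.$$

Since $\gamma_{jj}=0$, every term $\phi_j+\psi_j$ is nonnegative, so this linear program has a solution $(\phi,\psi)$. Its multipliers $\pi_{ij}\ge0$ vanish on slack constraints and satisfy

$$\sum_i\pi_{ij}=1,\qquad \nu_i:=\sum_j\pi_{ij}\in1+r\,\partial|\cdot|(\phi_i)\subset[\tfrac12,\tfrac32].$$

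In particular,

$$\mathcal E=\sum_i\nu_i\phi_i+\sum_j\psi_j.\tag{5.1}$$

Set

$$\ell_j:=u_j-\psi_j+\Gamma_b(\cdot,x_j,q_j),\qquad v_i:=u_i+\phi_i,\qquad p_i:=\frac1{\nu_i}\sum_j\pi_{ij}\nabla\ell_j(x_i).$$

Then

$$v_i-\ell_j(x_i)=\phi_i+\psi_j-\gamma_{ij}\ge0,\quad\text{with equality if }\pi_{ij}>0.\tag{5.2}$$

If $\pi_{ij}>0$, then (5.2) and (2.1) give $v_k-v_i\ge\Gamma_b(x_k,x_i,\nabla\ell_j(x_i))$ for every $k$. Averaging over $j$ and using **(A2)**–**(A3)**, we obtain $\tilde z:=(v,p)\in K$.

Define

$$R_{ki}:=v_k-v_i-p_i\cdot(x_k-x_i)+\frac\Lambda2|x_k-x_i|^2.$$

By (5.2) and the semiconvexity of $\ell_j$,

$$0\le\sum_j\pi_{ij}\big(v_k-\ell_j(x_k)\big)\le\nu_iR_{ki}.\tag{5.3}$$

*Step 2: a cancellation.* Let $S$ index the nodes within $2r$ of $\partial X$. If $0\le\tau_j\le1$ and $\sum_j\tau_j\le CNr$, the Cauchy–Schwarz inequality yields $\sum_j\tau_j(1+|q_j|)\le CN\eta$. Apply this to the indicator of $S$ and to $\tau_j=\sum_{i\in S}\pi_{ij}$. Since $|\nabla\ell_j|\le L(1+|q_j|)$, we get

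$$\sum_{i\in S}(|q_i|+|p_i|)\le CN\eta.\tag{5.4}$$

Let $\xi\in h\mathbb Z^d$ with $0<|\xi|\le2r$, and sum $R_{ki}$ over the ordered pairs with $x_k-x_i=\pm\xi$. The terms $v_k-v_i$ cancel by symmetry. If $i\notin S$, both $x_i+\xi$ and $x_i-\xi$ are nodes, so the terms in $p_i$ cancel as well. Therefore

$$\sum_{x_k-x_i=\pm\xi}R_{ki}\le2r\sum_{i\in S}|p_i|+4\Lambda Nr^2\le CNr\eta.\tag{5.5}$$

*Step 3: spreading the assignment.* Choose a maximal $r$-separated set of nodes and attach each node to a nearest chosen one. This partitions the nodes into blocks of diameter at most $2r$, each with at least $cNr^d$ elements. For $k$ in a block $B$, put

$$\tilde\pi_{kj}:=\frac{\nu_k}{\nu(B)}\sum_{i\in B}\pi_{ij},\qquad \nu(B):=\sum_{i\in B}\nu_i .$$

The plan $\tilde\pi$ has the same marginals as $\pi$. By (5.1) and (5.2),

$$\mathcal E=\sum_{k,j}\tilde\pi_{kj}\gamma_{kj}+\sum_{k,j}\tilde\pi_{kj}\big(v_k-\ell_j(x_k)\big).$$

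We have $\tilde\pi_{kj}\le\nu_k/\nu(B)\le C/(Nr^d)$, and $\tilde\pi$ has total mass $N$. Hence $\sum\tilde\pi_{kj}^2\le Cr^{-d}$, and the first sum is at most $CNr^{-d/2}\sqrt V$. By (5.3), the second sum is at most

$$\frac{C}{Nr^d}\sum_{|x_k-x_i|\le2r}R_{ki}.$$

This involves at most $CNr^d$ vectors $\xi$, so (5.5) gives

$$\mathcal E\le CN\big(r\eta+r^{-d/2}\sqrt V\big).\tag{5.6}$$

*Step 4: conclusion.* By definition of $\mathcal E$, we have $\sum_i|u_i-v_i|\le\mathcal E/r$ and $\sum_j(\phi_j+\psi_j)\le\mathcal E$. Next, $\ell_j(x_j)=v_j-\phi_j-\psi_j$ and $\nabla\ell_j(x_j)=q_j$. The inequality $v_k\ge\ell_j(x_k)$ and semiconvexity thus give

$$(q_j-p_j)\cdot(x_k-x_j)\le\phi_j+\psi_j+R_{kj}.$$

For $j\notin S$, let $x_k-x_j$ run over the $2d$ vectors of length $r$ parallel to the axes. Summing over $j$ and using (5.5),

$$\sum_{j\notin S}|q_j-p_j|\le C(\mathcal E/r+N\eta).$$

Together with (5.4) and (5.6), this proves the claim. □

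### 5.2 Size of the discrete solution

Our rate involves $M:=\max(1,\|z^0\|_\infty,\|z^*\|_\infty)$. In two important cases it is controlled by the data.

**Lemma 5.2.** *Let $\|z^0\|_\infty\le M_0$. If $Y$ is bounded, then $M\le C$. If $b(x,y)=x\cdot y$ and $Y=\mathbb R^d$, then $M\le C\log N$. Here $C$ may depend on $M_0$.*

*Proof.* Write $z^*=(u,q)$. The nodal values and gradients of a fixed function $b(\cdot,y)$ belong to $K$, so $\|z^*\|\le C$. Hence $|u_k|+|q_k|\le C_0$ for some $k$. The constraints $(i,k)$ and $(k,i)$, with **(A4)**, give $-C\le u_i\le C(1+|q_i|)$. It is thus enough to bound $q$, which is immediate if $Y$ is bounded.

In the second case, let $\tau\ge\max(1,C_0,M_0)$ and $v(x):=\max_{|q_j|\le\tau}\{u_j+q_j\cdot(x-x_j)\}$. At each node where $|q_i|>\tau$, replace $(u_i,q_i)$ by $v(x_i)$ and the slope of an active piece. This produces an element of $K$.

Since $-C\le v(x_i)\le u_i$, the term $(u_i-u_i^0)^2$ increases by at most $C$. The term $|q_i-q_i^0|^2$ decreases by at least $(|q_i|-M_0)^2-(\tau+M_0)^2$. Optimality of $z^*$ therefore gives, with $C_1>0$ independent of $\tau$,

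$$\sum_{|q_i|>\tau}\alpha_i\,(|q_i|-\tau-C_1)(|q_i|+\tau)\le0 .$$

The terms with $|q_i|>\tau+2C_1$ are at least $2\alpha_iC_1(\tau+C_1)$, and the others are at least $-2\alpha_iC_1(\tau+C_1)$. So $W(\tau):=\sum_{|q_i|>\tau}\alpha_i$ satisfies $W(\tau+2C_1)\le W(\tau)/2$. After $C\log N$ such steps, $W$ is smaller than every $\alpha_i$, hence zero. □

### 5.3 The upper bound

**Theorem 5.3.** *Assume **(A1)**–**(A4)** and let the nodes be $X\cap h\mathbb Z^d$, with $h$ small. There is $C$, independent of $z^0$, such that*

$$\omega(s)\le CM^2\max(h,\rho(s))\quad\text{for all }s\ge1.\tag{5.7}$$

*Consequently, in random order and for all $t\ge1$,*

$$\frac12\,\mathbb E\|z^{[t]}-z^*\|^2\le\mathbb EF_t\le\frac{J^*}{1+t}+CM^2\Big((Nt)^{-\frac1{d+3}}+h\Big).$$

*Proof.* Take any $w=(u,q)$, let $w'$ be as in Lemma 3.3, and let $\tilde z\in K$ be given by Proposition 5.1 applied to $w'$. Since $(|q_j'|-M)_+\le|q_j'-q_j^*|\le|q_j-q_j^*|$, we have $T\le C\|w-z^*\|$. Using $\langle z^0-z^*,\tilde z-z^*\rangle\le0$,

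$$\begin{aligned}J^*-J(w)&=\langle z^0-z^*,w-z^*\rangle-\tfrac12\|w-z^*\|^2\\&\le CM\|w-\tilde z\|_1-\tfrac12\|w-z^*\|^2\\&\le CM\Big(Mr+\sqrt r\,\|w-z^*\|+r^{-1-d/2}\sqrt{\Pi(w)/N}\Big)-\tfrac12\|w-z^*\|^2.\end{aligned}$$

Subtract $\frac s2\Pi(w)$, apply Young's inequality twice and maximize over $w$:

$$\omega(s)\le CM^2\Big(r+\frac1{Ns\,r^{d+2}}\Big).$$

Choose for $r$ a multiple of $h$ between $\max(h,\rho(s))$ and twice this number. For small $h$ we have $r\le\frac12$, and (5.7) follows. Proposition 3.2 gives the rest. □

## 6 Sharpness

In this section $b$ satisfies **(B)**, with $f\in C^2(\overline X)$ strongly convex, and $\alpha=\beta=1$. This covers both functions used in the simulations of [2]: the scalar product (take $g=0$), and the case $f=g=\sqrt{1+|\cdot|^2}$.

### 6.1 An explicit example

Fix $\bar x\in X$ and let $H:=\nabla^2f(\bar x)$. Let $k_0$ minimize $Hk\cdot k$ over $\mathbb Z^d\setminus\{0\}$, and let $A:=g(0)+1$. Given a ball $B_0\subset\subset X$ centered at $\bar x$ and a nonzero, nonnegative $\chi\in C_c^\infty(B_0)$, we take for $z^0$ the nodal values of

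$$u_0:=Af+k_0\cdot\nabla\chi,\qquad q_0:=A\nabla f+\chi k_0.\tag{6.1}$$

**Lemma 6.1.** *If $B_0$ is small enough, there is $\delta>0$ such that, for small $h$,*

$$c\,\rho(s)\le\omega(s)\le C\rho(s)\quad\text{for }1\le s\le\delta N^{3/d}.$$

*Proof.* We first build a nearby problem whose solution $\hat z$ is known. Let $\hat u_j:=Af(x_j)$ and $\hat q_j:=A\nabla f(x_j)+\tau_jHk_0$, with $\tau_j$ to be chosen. By (2.2),

$$-\gamma_{ij}(\hat z)=a_jD_f(x_i,x_j)-\tau_jHk_0\cdot(x_i-x_j),\qquad a_j:=A-g_b(x_j,\hat q_j)\le A.$$

The increasing map $\lambda\mapsto\lambda-g((A-\lambda)\nabla f(x))$ equals $1$ at $\lambda=A$, so $g_b(x,A\nabla f(x))<A$ on $\overline X$. Hence $a_j\ge c$ whenever $\tau_j=O(h)$.

Set $\tau_j=0$ if $x_j\notin B_0$. If $x_j\in B_0$, let $j^+$ index the node $x_j+hk_0$. The intermediate value theorem provides $\tau_j\in(0,Ch]$ such that $\gamma_{j^+j}(\hat z)=0$. Then, with constants independent of $B_0$,

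$$\gamma_{ij}(\hat z)\le Ch|x_i-x_j|-c|x_i-x_j|^2\quad\text{for all }i,j.\tag{6.2}$$

We claim that $\hat z\in K$. Only pairs with $x_j\in B_0$ need checking. Write $x_i=x_j+hk$. By (6.2), we may assume that $k$ lies in a fixed finite set, and also that $k\ne0,k_0$. Then

$$-\frac{\gamma_{ij}(\hat z)}{a_jh^2}=\frac1{h^2}\Big(D_f(x_j+hk,x_j)-\frac{Hk_0\cdot k}{Hk_0\cdot k_0}D_f(x_j+hk_0,x_j)\Big)$$

tends to $\frac12(Hk\cdot k-Hk_0\cdot k)$ as $(x_j,h)\to(\bar x,0)$. This limit is positive, by the Cauchy–Schwarz inequality and the minimality of $k_0$. The claim follows for small $B_0$ and $h$.

Let $\zeta_j$ be a Euclidean subgradient of $\gamma_{j^+j}$ at $\hat z$. Its only nonzero components are $1$ on $u_j$, $-1$ on $u_{j^+}$, and $hk_0+O(h^2)$ on $q_j$. Define

$$\hat z^0:=\hat z+\frac1h\sum_{x_j\in B_0}\chi(x_j)\,\zeta_j .$$

Since these constraints are active, $\hat z$ is the projection of $\hat z^0$ onto $K$. Moreover $\|\hat z^0-z^0\|_\infty\le Ch$ by (6.1).

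Denote by $\hat J,\hat\omega$ the quantities attached to $\hat z^0$. The minima $\min_KJ$ and $\min(J+\frac s2\Pi)$ are bounded, and their square roots are $1$-Lipschitz functions of the datum. Thus $|\omega-\hat\omega|\le Ch$. In the range considered we have $\rho(s)\ge c\,\delta^{-1/(d+3)}h$, so for small $\delta$ it suffices to prove the lemma for $\hat\omega$.

The upper bound is (5.7). For the lower bound, let $h\le r\le1$ and obtain $w$ from $\hat z$ by adding $r\chi(x_j)k_0$ to each $\hat q_j$. Since $\hat q_j^0-\hat q_j=\chi(x_j)(k_0+O(h))$, we have $\hat J(\hat z)-\hat J(w)\ge cr$. By (6.2) and **(A4)**,

$$\gamma_{ij}(w)\le Cr|x_i-x_j|-c|x_i-x_j|^2 .$$

So at most $CN^2r^d$ constraints are violated, each by at most $Cr^2$. Raising $u_i$ shows that $\operatorname{dist}(w,C_{(i,j)})^2\le\gamma_{ij}(w)_+^2/N$. Therefore

$$\hat\omega(s)\ge cr-CNs\,r^{d+4}.$$

Take for $r$ a small fixed multiple of $\rho(s)$, which is at least $h$ if $\delta$ is small. □

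### 6.2 Lower bounds

**Theorem 6.2.** *For $b$ as above and the data (6.1) with $B_0$ small, there are $\delta,c,C>0$ such that the following holds for small $h$.*

1. *In random order, for $N^{1/(d+2)}\le t\le\delta N^{3/d}$,*
$$c\,\rho(t)\le\mathbb EF_t\le C\rho(t)\qquad\text{and}\qquad\sup_{m\ge tN^2}\mathbb E\|z^m-z^*\|\ge c\,\rho(t).$$

2. *Suppose that each sweep visits every pair once, in any order, possibly changing between sweeps. Then for every $D>0$, and $h$ small depending on $D$, there is $1\le t\le N^{2/d}$ with $F_t>D/t+c\,\rho(t)$.*

*Proof.* 1. In this range $t\rho(t)\ge1$, and $J^*\le C$. So (3.5) and Lemma 6.1 give $\mathbb EF_t\le C\rho(t)$ and $\mathbb E|\theta^{[t]}|^2\le Ct\rho(t)$.

Let $n$ be a large fixed integer, and decrease $\delta$ so that these bounds and Lemma 6.1 apply up to $n^2t$. By (3.2),

$$\mathbb EF_t\ge\omega(nt)-\frac{\mathbb E|\theta^{[t]}|^2}{2nt}\ge\Big(c\,n^{-\frac1{d+3}}-\frac Cn\Big)\rho(t),$$

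which is the first lower bound.

For the second, consider $\Phi_0(\theta)=F(\theta)+\frac12|\theta|^2$. We have $\mathbb E\Phi_0(\theta^{[t]})\le Ct\rho(t)$. On the other hand, (3.2) gives, for large $n$,

$$\mathbb E\Phi_0(\theta^{[n^2t]})\ge nt\big(\omega(nt)-\mathbb EF_{n^2t}\big)\ge c\,n^{\frac{d+2}{d+3}}\,t\rho(t).$$

For large $n$, the quantity $\mathbb E\Phi_0$ thus increases by at least $t\rho(t)$ between sweeps $t$ and $n^2t$. By (3.6) with $\mu=0$, one step increases it by at most $N^{-2}\|z^0-z^*\|\,\mathbb E\|z^m-z^*\|$. Hence $\mathbb E\|z^m-z^*\|\ge c\rho(t)/n^2$ at one of these steps.

2. Summing (3.4) over a sweep gives $|\theta^{[t+1]}-\theta^{[t]}|^2\le2(F_t-F_{t+1})$. It follows that $|\theta^{[1]}|\le C$ and, by the Cauchy–Schwarz inequality, that $|\theta^{[2t]}-\theta^{[t]}|\le\sqrt{2tF_t}$.

Let $s$ be the largest power of two not exceeding $N^{2/d}$. Suppose that $F_t\le D/t+\varepsilon\rho(t)$ for all $1\le t\le s$. Summing over dyadic values of $t$,

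$$|\theta^{[s]}|\le C\big(1+\sqrt D\log s+\sqrt{\varepsilon s\rho(s)}\big).$$

Lemma 6.1 and (3.2) then yield

$$c\,\rho(s)\le C\varepsilon\rho(s)+C(1+D)\frac{\log^2s}{s}.$$

Since $s\rho(s)\ge c/h$, this fails when $\varepsilon$ is a small constant and $h$ is small. □

*Remark 6.3.* In this example the expected gap reaches the order of the meshsize after about $N^{3/d}$ sweeps, and not before. Also, by (3.2) with $s=\delta N^{3/d}$, any exact multiplier $\mu$ satisfies $|\mu|^2\ge cN^{2/d}$. The general bound $\mathbb EF_t\le(J^*+\frac12|\mu|^2)/(1+t)$ of [14] is therefore no better than the trivial bound $J^*$ for $t\le cN^{2/d}$.

*Remark 6.4.* Three questions remain open. We do not know whether Theorems 4.1 and 5.3 hold for a cyclic order. We do not know whether the term $1/t$ is sharp. Finally, the exact order is identified only for the duality gap: for the distance to $z^*$, our lower and upper bounds are $\rho(t)$ and $\sqrt{\rho(t)}$.

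## 7 The case of local constraints

In dimension one, the constraints between neighbouring nodes imply all the others, so a sweep can be shortened to $O(N)$ steps [2, Remark 7.2]. We now show that this may increase the total cost.

**Lemma 7.1.** *For any sequence of pairs, $\|z^m-z^0\|^2\le\sum_{l=1}^m\operatorname{dist}(z^0,C_{e_l})^2$.*

*Proof.* Let $\Delta_l:=z^{l-1}-z^l$ and $d_l:=\operatorname{dist}(z^0,C_{e_l})$. The correction $\theta^m_e$ is the sum of the $\Delta_l$ with $l\le m$ and $e_l=e$. By (3.4), $\frac12\sum_l\|\Delta_l\|^2\le J^*-F(\theta^m)$. Inequality (3.1) with $w=z^0$ then gives

$$\frac12\|z^m-z^0\|^2\le\sum_l\Big(\|\Delta_l\|\,d_l-\frac12\|\Delta_l\|^2\Big)\le\frac12\sum_ld_l^2.\qquad\square$$

**Theorem 7.2.** *Assume **(H)**, with $f,u_0\in C^{1,1}(\overline X)$ and $q_0=\nabla u_0$, and suppose that $u_0$ is not $b$-convex. Then for large $N$:*

1. *In random order over all pairs, $\mathbb E\|z^m-z^*\|^2\le\frac14\|z^0-z^*\|^2$ for $m=4N^2$.*
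2. *If only pairs with $|x_i-x_j|\le R$ are used, in any order, then $\|z^m-z^*\|^2\le\frac14\|z^0-z^*\|^2$ requires $m\ge cN/R^4$.*

*Proof.* By Theorem 4.1, $\|z^0-z^*\|^2\to2\mathcal J^*$, which is positive since $u_0$ is not $b$-convex. The first claim is that theorem with $t=4$.

For the second, (2.2) gives $\gamma_{ij}(z^0)\le C|x_i-x_j|^2$. Hence $\operatorname{dist}(z^0,C_e)^2\le CR^4/N$ for each pair used, and $\|z^m-z^0\|^2\le CmR^4/N$ by Lemma 7.1. Halving the error requires $\|z^m-z^0\|\ge\frac12\|z^0-z^*\|\ge c$. □

On a regular grid, a stencil of bounded width therefore needs at least $cN^{1+4/d}$ projections, which exceeds $4N^2$ for large $N$ when $d\le3$. For $d=1$ the neighbouring constraints define the same set $K$ as the full family, yet restricting to them raises the cost of halving the error from $O(N^2)$ to at least $cN^5$.
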